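# Sharp Error Bounds and Convergence without Qualification Conditions for the Proximal Point Method in Hybrid Total-Variation-Type Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point method (PPM) of Shi, Pang, and Yang for minimizing a quadratic fidelity term plus convex functions composed with linear operators. We work in Hilbert spaces, with constant parameters and normalized step size $\gamma$. For $0<\gamma<2$ we assume neither a constraint qualification nor feasibility. The images then converge in norm to the solution of the least-shifted (normal) problem whenever that problem is feasible. Suppose that it also has a multiplier, at distance $R$ from the initial one. For $\gamma\le 3/2$, an explicit post-processing of $n$ iterations has squared error at most $R^2/(4n+1/\gamma)$, and no rule using the same iterates does better in the worst case. For every $\gamma\le2$, including the critical value, a weighted average achieves $R^2/(4n-6)$. For fixed $\gamma<2$, the worst-case squared error of the last image lies between $(1/4+o(1))R^2/n$ and $(2-\sqrt3+o(1))R^2/n$.

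## 1. Introduction

Variational image restoration balances closeness to an observed image $f$ against regularity. The ROF model [2] penalizes first derivatives and keeps edges, whereas the LLT model [3] penalizes second derivatives and avoids staircasing. Shi, Pang, and Yang [1] combined the two and treated the resulting hybrid model as the case $m=2$ of

$$\min_u\ \frac{\theta}{2}\|u-f\|^2+\sum_{i=1}^m h_i(\Lambda_iu). \tag{1.1}$$

Here the $h_i$ are proper, convex, and lower semicontinuous (l.s.c.), and the $\Lambda_i$ are bounded linear operators. They derived the PPM from the alternating direction method of multipliers. Their main result [1, Theorem 3.5] asserts its convergence in finite dimensions, with a separate bound on each parameter $\mu_i$, and gives no error estimate.

The PPM is the forward-backward method applied to the dual of (1.1), and much is known about it. Put

$$\gamma=\frac1\theta\Big\|\sum_{i}\mu_i\Lambda_i^*\Lambda_i\Big\|. \tag{1.2}$$

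Convergence for $\gamma<2$ is known when a Lagrange multiplier exists; see [4–6]. For feasible problems, results on Dykstra-type algorithms [7, 8] dispense with the multiplier. Infeasible problems have been treated for Dykstra's algorithm, where the $h_i$ are indicator functions [9, 10], and for the implicit augmented Lagrangian method [11]. The normal problem of [12] was studied for forward-backward splitting in [13].

Concerning rates, let $\bar u$ be the solution and $R$ the distance from the initial multiplier to an optimal one. For $\gamma\le1$ the standard estimate is $\|u^n-\bar u\|^2\le R^2/n$ [14, Chapter 12]. The tight bound on the dual objective [15] improves it to $R^2/(2n)$, and exact objective bounds are now available for steps up to $3/2$ [16]. Faster local rates need additional structure; see, for example, [17]. Momentum [18] and long variable steps [19] improve the order, but they change the algorithm.

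In this paper we keep the algorithm of [1] and improve its convergence theorem in two ways.

1. We describe the behavior of the method for arbitrary convex data, feasible or not (Theorem 3.3).
2. We determine how accurately its iterates locate the solution (Theorem 3.4 and Proposition 3.5). The answer is exactly $R^2/(4n+1/\gamma)$ for $\gamma\le3/2$. It is asymptotic to $R^2/(4n)$ throughout $0<\gamma\le2$. For the last image, the constant $1/2$ drops asymptotically to $2-\sqrt3<0.268$ for every $\gamma<2$, and it cannot drop below $1/4$.

The upper bounds hold unchanged for infeasible problems whose normal problem has a multiplier. To our knowledge, the bounds are new even for feasible problems. The order $1/n$ is not improved, and Proposition 3.5 shows that it cannot be improved for this algorithm.

Three ideas in the proofs are adapted from earlier work. Lyapunov functions with weights $k$ and $k^2$ appear in [15, 20]. The symmetric two-step energy that reaches $\gamma=2$ is modeled on one used for parallel neural networks [21]. Our extremal example is a relative of the Huber example in [22].

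Section 2 fixes the notation. Section 3 states the algorithm and the results, Section 4 applies them to image restoration, and Section 5 concludes. The proofs are given in the appendices.

## 2. Notations and Definitions

Let $X,Y_1,\dots,Y_m$ be real Hilbert spaces, with $\Lambda_i:X\to Y_i$, and fix $\theta,\mu_1,\dots,\mu_m>0$. Standard convex analysis is used as in [23].

**Definition 2.1.** On $Y=Y_1\times\dots\times Y_m$ we use the inner product $\langle d,d'\rangle=\theta^{-1}\sum_i\mu_i\langle d_i,d_i'\rangle$. Set

$$\Lambda u=(\Lambda_1u,\dots,\Lambda_mu),\qquad h(v)=\theta^{-1}\sum_ih_i(v_i).$$

Then $\Lambda^*d=\theta^{-1}\sum_i\mu_i\Lambda_i^*d_i$ and $\|\Lambda\|^2=\gamma$. We assume $\gamma>0$.

**Definition 2.2.** The proximal mapping is $\operatorname{prox}_h(y)=\arg\min_v\{h(v)+\frac12\|v-y\|^2\}$. Its $i$th component is $\operatorname{prox}_{h_i/\mu_i}(y_i)$. It is firmly nonexpansive, and $\operatorname{prox}_h+\operatorname{prox}_{h^*}=I$, where $h^*$ is the conjugate of $h$.

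**Definition 2.3.** Let $C$ be the closure of the convex set $\operatorname{ran}\Lambda-\operatorname{dom}h$. The *gap vector* $e$ is the element of least norm in $C$. Since $e+\operatorname{ran}\Lambda\subset C$, we have

$$\Lambda^*e=0,\qquad \langle e,c-e\rangle\ge0\quad(c\in C). \tag{2.1}$$

**Definition 2.4.** The *normal problem* is

$$P^*=\inf_u\Big\{\tfrac12\|u-f\|^2+h(\Lambda u-e)\Big\}\in(-\infty,+\infty]. \tag{2.2}$$

If $P^*<\infty$, it has a unique solution $\bar u$, and we put $\bar v=\Lambda\bar u-e$. A *multiplier* is a point $\bar d\in\partial h(\bar v)$ such that $\bar u=f-\Lambda^*\bar d$.

**Remark 2.5.** If (1.1) is feasible, then $e=0$ and (2.2) is (1.1) divided by $\theta$. In general, $e$ is the smallest shift that brings the problem arbitrarily close to feasibility.

## 3. The Proximal Point Method (PPM)

In this notation, Algorithm 3.3 of [1] reads as follows.

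**Algorithm 3.1 (PPM).** Choose $d^0\in Y$ and set $u^0=f-\Lambda^*d^0$. For $n\ge1$, compute

$$v^n=\operatorname{prox}_h(\Lambda u^{n-1}+d^{n-1}),\qquad d^n=d^{n-1}+\Lambda u^{n-1}-v^n,\qquad u^n=f-\Lambda^*d^n. \tag{3.1}$$

Any other choice of $u^0$ is covered by shifting the index by one.

**Remark 3.2.** Take $X=Y_i=\mathbb R$, $\Lambda_i=I$, and let each $h_i$ be the indicator of $\{0\}$. Then $u^n=(1-\gamma)^nu^0$. So the images need not converge at $\gamma=2$, and for $\gamma>2$ their midpoints can diverge too.

With $m=2$, $\theta=1/2$, and $\mu_i=1$, this example also shows that the condition $\mu_i<1/(\theta\|\Lambda_i\|^2)$ printed in [1] has to be read as $\mu_i<\theta/\|\Lambda_i\|^2$. For $m=2$, the latter implies $\gamma<2$.

### 3.1. Convergence without Qualification Conditions

Write $z^n=(u^n+u^{n+1})/2$.

**Theorem 3.3.** *Let $0<\gamma<2$. For arbitrary data and any $d^0$, the following hold.*

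1. *$\Lambda u^{n-1}-v^n\to e$ in norm, and $\frac12\|u^{n-1}-f\|^2+h(v^n)\to P^*$.*
2. *If $P^*<\infty$, then $u^n\to\bar u$ in norm.*
3. *If $P^*=\infty$ and $h$ is bounded above on bounded subsets of $\operatorname{dom}h$, then $\|u^n\|\to\infty$.*
4. *If $e=0$ and a multiplier exists, then $d^n$ converges weakly to a multiplier. In every other case, $\|d^n\|\to\infty$.*

*If $\gamma=2$ and $P^*<\infty$, then $z^n\to\bar u$ in norm.*

Part 4 and the first limit in part 1 are instances of the classical theory of averaged mappings; compare [13, 23]. They are included so that the theorem contains the conclusion of [1, Theorem 3.5].

### 3.2. Sharp Error Bounds

We define two outputs, both computed from $u^0,\dots,u^n$ without knowledge of $e$ or $R$. With $w^n=u^n+n(I-\Lambda^*\Lambda)(u^n-u^{n-1})$, set

$$\tilde u^n=\frac{1}{4n+1/\gamma}\Big(\sum_{k=0}^{n-1}u^k+3n\,u^n+\frac1\gamma w^n\Big),\qquad n\ge1, \tag{3.2}$$

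$$\hat u^n=\frac1{4n-6}\Big(2z^0+\sum_{k=1}^{n-2}z^k+3(n-2)z^{n-1}\Big),\qquad n\ge2. \tag{3.3}$$

**Theorem 3.4.** *Let $0<\gamma\le2$. Assume that the normal problem has a multiplier $\bar d$, and put $R=\|d^0-\bar d\|$. Then $\|d^n-ne-\bar d\|$ is nonincreasing, and the following hold.*

1. *If $\gamma\le3/2$, then*
$$\|\tilde u^n-\bar u\|^2\le\frac{R^2}{4n+1/\gamma}\quad(n\ge1),\qquad \|u^n-\bar u\|^2\le\frac{R^2}{3n}\quad(n\ge2).$$
2. *For every $\gamma\le2$,*
$$\|\hat u^n-\bar u\|^2\le\frac{R^2}{4n-6}\quad(n\ge2).$$
3. *If $\gamma<2$, then*
$$\|u^n-\bar u\|\le\frac{R}{\sqrt{(2+\sqrt3)n-4}}+\frac{\sqrt3\,R}{(2-\gamma)^{3/2}\,n}\quad(n\ge2),$$
*and the images have finite length:* $\sum_{n\ge0}\|u^{n+1}-u^n\|\le5R/(2-\gamma)^{3/2}$.

**Proposition 3.5.** *Let $\gamma>0$ and $n\ge1$. There are two problems with $X=\mathbb R$, $Y=\mathbb R^2$, finite polyhedral $h$, and the same $f$, $\Lambda$, and $d^0$, for which*

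- *$\|\Lambda\|^2=\gamma$, and the first $n$ iterations coincide, with $u^0=\dots=u^n=0$;*
- *the solutions are $\bar u=1$ and $\bar u=-1$;*
- *each has a unique multiplier, and $R^2=4n+1/\gamma$.*

*Hence every rule that uses only $f$, $\Lambda$, and the first $n$ iterations has squared error at least $R^2/(4n+1/\gamma)$ on one of the two problems.*

It follows that $\tilde u^n$ is exactly minimax for every $n$ when $\gamma\le3/2$. For all $\gamma\le2$, the output $\hat u^n$ is minimax up to an additive constant in $n$. For the last image and fixed $\gamma<2$, the upper and lower bounds on the squared error differ asymptotically by the factor $4(2-\sqrt3)<1.072$.

## 4. Some Applications in Image Restoration

### 4.1. Image Denoising with the Hybrid Model

Let $\omega_j\in(0,1)$ be the edge detector at pixel $j$. The discrete hybrid model is

$$\min_u\ \frac\theta2\|u-f\|^2+\sum_j(1-\omega_j)|(\nabla u)_j|+\sum_j\omega_j|(\nabla^2u)_j|. \tag{4.1}$$

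The update of $d^n$ in (3.1) projects, pixel by pixel, onto balls of radii $(1-\omega_j)/\mu_1$ and $\omega_j/\mu_2$. The bounds $\|\nabla\|^2\le8$ and $\|\nabla^2\|^2\le64$ from [1, (4.5)] give $\gamma\le(8\mu_1+64\mu_2)/\theta$.

Put $A=\sum_j(1-\omega_j)^2$, $B=\sum_j\omega_j^2$, and $S=\sqrt{8A}+8\sqrt B$. A multiplier exists and lies in these balls. So for $d^0=0$ we have $R^2\le(A/\mu_1+B/\mu_2)/\theta$. Minimizing this under $8\mu_1+64\mu_2=2\theta$ and applying Theorem 3.4(2) gives the following result.

**Corollary 4.1.** *For (4.1), take $d^0=0$, $\mu_1=2\theta\sqrt{A/8}/S$, and $\mu_2=\theta\sqrt B/(4S)$. Then, for every $f$ and $n\ge2$,*

$$\|\hat u^n-\bar u\|^2\le\frac{S^2}{2\theta^2(4n-6)}.$$

### 4.2. Restoration with Conflicting Constraints

Add to (4.1) finitely many constraints $\Lambda_iu\in C_i$, where the $C_i$ are nonempty polyhedra, by taking $h_i$ to be the indicator of $C_i$. Examples are intensity bounds and tolerances on blurred measurements. With noisy data, such constraints may be incompatible.

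The set $\operatorname{ran}\Lambda-\operatorname{dom}h$ is a polyhedron, hence closed, so $P^*<\infty$. A multiplier exists by the subdifferential rules for polyhedral and finite convex functions [24, Theorems 23.8 and 23.9]. The components of $e$ that belong to the two regularizers vanish. Consequently, $\bar u$ minimizes (4.1) among all minimizers of $\sum_i\mu_i\operatorname{dist}(\Lambda_iu,C_i)^2$. Theorem 3.4 therefore applies whether or not the constraints are compatible.

## 5. Concluding Remarks

For $\gamma<2$, the PPM solves the normal problem whenever that problem is feasible. When a multiplier exists, the best worst-case squared error obtainable from its iterates is asymptotic to $R^2/(4n)$ for every $\gamma\le2$.

Two constants remain undetermined. One is the exact minimax value for finite $n$ when $3/2<\gamma\le2$. The other is the asymptotic constant of the last image, which lies in $[1/4,\,2-\sqrt3]$. Our lower bound concerns the general model (1.1), and we do not claim that it is attained by (4.1).

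## Appendices

## A. Basic Inequalities

Throughout, $0<\gamma\le2$ and $M=I-\Lambda\Lambda^*$, so that $\|M\|\le1$ and $Me=e$. By (3.1),

$$d^{k+1}=\operatorname{prox}_{h^*}(Md^k+\Lambda f),\qquad v^{k+1}\in\partial h^*(d^{k+1}).$$

For $k\ge0$ put

$$\Delta_k=d^{k+1}-d^k,\quad \delta_k=\Delta_k-e,\quad \eta_k=\tfrac12(\delta_k+\delta_{k+1}),\quad \sigma_k=\langle e,\delta_k\rangle,\quad \tau_k=\Lambda^*\delta_k=u^k-u^{k+1}.$$

Since $\Delta_k=\Lambda u^k-v^{k+1}\in C$, (2.1) gives $\sigma_k\ge0$. Also $\|\tau_k\|^2\le\gamma\|\delta_k\|^2$. Define the nonnegative numbers

$$\begin{aligned}
\nu_k&=\|\Delta_k\|^2-\|e\|^2=\|\delta_k\|^2+2\sigma_k,\\
\nu_k'&=\|M\Delta_k\|^2-\|e\|^2=\|M\delta_k\|^2+2\sigma_k,\\
\rho_k&=\|\eta_k+e\|^2-\|e\|^2=\|\eta_k\|^2+\sigma_k+\sigma_{k+1}.
\end{aligned}$$

Let $D(d)=h^*(d)+\frac12\|f-\Lambda^*d\|^2$.

**Lemma A.1.** *We have*

$$\nu_{k+1}\le\nu_k'\le\nu_k-(2-\gamma)\|\tau_k\|^2\qquad(k\ge0), \tag{A.1}$$

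$$\rho_{k-1}-\rho_k\ge\tfrac12\|z^{k+1}-z^{k-1}\|^2\qquad(k\ge1), \tag{A.2}$$

$$D(d^k)-D(d^{k+1})\ge\|\Delta_k\|^2-\tfrac12\|\tau_k\|^2\qquad(k\ge1). \tag{A.3}$$

*Proof.* Nonexpansiveness gives $\|\Delta_{k+1}\|\le\|M\Delta_k\|$, and

$$\|M\Delta_k\|^2=\|\Delta_k\|^2-2\|\tau_k\|^2+\|\Lambda\tau_k\|^2.$$

This proves (A.1).

Next let $V=(d^{k+1}-d^{k-1})/2=\eta_{k-1}+e$ and $W=(d^{k+2}-d^k)/2=\eta_k+e$. Firm nonexpansiveness gives $\langle MV,W\rangle\ge\|W\|^2$. Using $\gamma\le2$, we get

$$\|V\|^2-\|W\|^2\ge\|V-W\|^2+2\langle\Lambda^*V,\Lambda^*W\rangle\ge\tfrac12\|\Lambda^*(V+W)\|^2.$$

Since $\Lambda^*(V+W)=z^{k-1}-z^{k+1}$, (A.2) follows.

Finally, (A.3) is the sum of the two relations

$$h^*(d^k)-h^*(d^{k+1})\ge-\langle v^{k+1},\Delta_k\rangle=\|\Delta_k\|^2-\langle u^k,\tau_k\rangle,$$

$$\tfrac12\|u^k\|^2-\tfrac12\|u^{k+1}\|^2=\langle u^k,\tau_k\rangle-\tfrac12\|\tau_k\|^2.\qquad\square$$

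For the rest of this appendix, assume $P^*<\infty$. Put

$$a_k=\bar u-u^k,\qquad b_k=\bar u-z^k=\tfrac12(a_k+a_{k+1}),$$

so that $\tau_k=a_{k+1}-a_k$. Define

$$g(d)=h(\bar v)+h^*(d)-\langle d,\bar v\rangle\ge0,\qquad G(d)=g(d)+\tfrac12\|\Lambda^*d-f+\bar u\|^2.$$

Note that $G(d)$ differs from $D(d)+\langle d,e\rangle$ by a constant. For $k\ge1$ write $g_k=g(d^k)$ and $G_k=G(d^k)=g_k+\frac12\|a_k\|^2$. We have

$$s_{k+1}:=v^{k+1}-\bar v=-\delta_k-\Lambda a_k\in\partial g(d^{k+1}),\qquad \langle s_{k+1},e\rangle=-\sigma_k. \tag{A.4}$$

We also use

$$J_k=\|\delta_k\|^2+2\langle a_k,a_{k+1}\rangle=\|\delta_k\|^2-\tfrac12\|\tau_k\|^2+2\|b_k\|^2\ge\big(1-\tfrac\gamma2\big)\|\delta_k\|^2+2\|b_k\|^2. \tag{A.5}$$

For $k\ge1$, the two-step energy is $H_k=g_k+g_{k+1}+\frac12J_k$.

**Lemma A.2.** *For $k\ge1$,*

$$G_k-G_{k+1}\ge\|\delta_k\|^2-\tfrac12\|\tau_k\|^2+\sigma_k, \tag{A.6}$$

$$H_k-H_{k+1}\ge2\|\eta_k\|^2+2\sigma_{k+1}. \tag{A.7}$$

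*Let $d\in\operatorname{dom}g$, $\alpha=\Lambda^*d-f+\bar u$, and $y_k=d^k-ke-d$. Then, for $k\ge0$,*

$$\langle s_{k+1},y_{k+1}\rangle\ge g_{k+1}+(k+1)\sigma_k-g(d), \tag{A.8}$$

$$\|y_k+\tfrac12\Lambda\alpha\|^2-\|y_{k+1}+\tfrac12\Lambda\alpha\|^2\ge2g_{k+1}+J_k+2(k+1)\sigma_k-2g(d)-2\langle b_k,\alpha\rangle. \tag{A.9}$$

*Proof.* Subtracting $\langle\Delta_k,e\rangle$ from both sides of (A.3) gives (A.6).

By (A.4),

$$g_k-g_{k+2}\ge-\langle s_{k+2},\delta_k+\delta_{k+1}+2e\rangle=\langle\delta_{k+1},\delta_k+\delta_{k+1}\rangle+\langle a_{k+1},a_{k+2}-a_k\rangle+2\sigma_{k+1}.$$

Adding the identity

$$\tfrac12(J_k-J_{k+1})=\tfrac12(\|\delta_k\|^2-\|\delta_{k+1}\|^2)+\langle a_{k+1},a_k-a_{k+2}\rangle$$

gives (A.7).

Inequality (A.8) is the subgradient inequality $g(d)\ge g_{k+1}+\langle s_{k+1},d-d^{k+1}\rangle$, rewritten by means of (A.4). Since $y_{k+1}-y_k=\delta_k$ and $\Lambda^*y_{k+1}=a_{k+1}-\alpha$, we have

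$$2\langle s_{k+1},y_{k+1}\rangle=\|y_k\|^2-\|y_{k+1}\|^2-J_k+2\langle a_k,\alpha\rangle.$$

Substituting $2\langle a_k,\alpha\rangle=2\langle b_k,\alpha\rangle-\langle y_{k+1}-y_k,\Lambda\alpha\rangle$ turns (A.8) into (A.9). $\square$

## B. Proof of Theorem 3.3

*Step 1: the residual.* Let $\gamma<2$. By (A.1), $\|\Delta_k\|$ decreases to a limit $\ell$, and $\sum_k\|\tau_k\|^2<\infty$.

Fix $u\in X$ and $v\in\operatorname{dom}h$, and put $c=\Lambda u-v$. The Fenchel–Young inequality gives $D(d)\ge-\langle d,c\rangle-\kappa$ for all $d$, with a constant $\kappa$. Summing (A.3) over $1\le k\le n$ yields

$$n\ell^2\le O(1)+\langle d^{n+1},c\rangle\le n(\ell+o(1))\|c\|+O(1).$$

Thus $\ell\le\|c\|$. Taking the infimum over $c$ gives $\ell\le\|e\|$. Therefore $\|\delta_k\|^2\le\nu_k\to0$, which is the first limit in part 1.

*Step 2: the value function.* Let

$$\varphi(y)=\inf_u\Big\{\tfrac12\|u-f\|^2+h(\Lambda u-e+y)\Big\}.$$

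This function is convex and proper. It is also l.s.c. Indeed, if $y_j\to y$ and $\varphi(y_j)$ is bounded above, the corresponding minimizers are bounded, because $h$ has a continuous affine minorant. Passing to a weak cluster point gives $\varphi(y)\le\liminf_j\varphi(y_j)$.

If $P^*=\varphi(0)<\infty$, direct calculation gives $G=\varphi(0)+\varphi^*$. The Fenchel–Moreau theorem then shows that

$$\inf G=0. \tag{B.1}$$

*Step 3: the images.* Let $P^*<\infty$ and $\gamma\le2$. In (A.9) use $2\langle b_k,\alpha\rangle\le\frac12J_k+\|\alpha\|^2$, which follows from (A.5). The right-hand side is then at least $2g_{k+1}+\frac12J_k-2G(d)$. Sum over $0\le k\le n$ and use the monotonicity of $H_k$ from (A.7):

$$nH_n\le\sum_{k=1}^nH_k\le\|d^0-d+\tfrac12\Lambda\alpha\|^2+2(n+1)G(d).$$

By (B.1), $H_n\to0$. Hence $b_n\to0$ and $g_n\to0$, which proves the assertion for $\gamma=2$. If $\gamma<2$, then also $\tau_n\to0$, so $a_n=b_n-\tau_n/2\to0$. This proves part 2.

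*Step 4: the values.* Let $\gamma<2$. Suppose first that $P^*=\infty$. Then

$$\tfrac12\|u^k-f\|^2+h(v^{k+1})\ge\varphi(-\delta_k)\to\infty$$

by Steps 1 and 2. Under the hypothesis of part 3, a bounded subsequence of $(u^k)$ would make the left-hand side bounded above along that subsequence. This proves part 3.

Suppose now that $P^*<\infty$. By (A.6), $\sum_k\nu_k<\infty$. Since $\nu_k$ is nonincreasing, $k\nu_k\to0$. Thus $\|\delta_k\|=o(k^{-1/2})$ and $k\sigma_k\to0$, and so

$$\langle d^{k+1},\delta_k\rangle=\Big\langle d^0+\sum_{j\le k}\delta_j,\ \delta_k\Big\rangle+(k+1)\sigma_k\to0.$$

The Fenchel–Young equality and (A.4) now give

$$h(v^{k+1})=h(\bar v)-g_{k+1}-\langle d^{k+1},\delta_k\rangle-\langle f-u^{k+1},a_k\rangle\to h(\bar v).$$

This completes part 1.

*Step 5: the multipliers.* If $e\ne0$, then $d^n/n\to e$, so $\|d^n\|\to\infty$. If $e=0$, the multipliers are exactly the fixed points of the nonexpansive map $d\mapsto\operatorname{prox}_{h^*}(Md+\Lambda f)$, and $\Delta_k\to0$. By the demiclosedness principle, every weak cluster point of $(d^n)$ is a fixed point. If there is no fixed point, then $\|d^n\|\to\infty$. If there is one, Opial's lemma gives weak convergence [23]. $\square$

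## C. Proof of Theorem 3.4

Take $d=\bar d$ in Lemma A.2, so that $\alpha=0$ and $g(\bar d)=0$. Write $x_k=d^k-ke-\bar d$. Then $\Lambda^*x_k=a_k$ and $s_{k+1}=Mx_k-x_{k+1}$. For $k\ge0$, (A.8) and (A.9) give

$$\langle s_{k+1},x_{k+1}\rangle\ge0, \tag{C.1}$$

$$\|x_k\|^2-\|x_{k+1}\|^2\ge2g_{k+1}+J_k+2(k+1)\sigma_k. \tag{C.2}$$

In particular, $\|x_k\|$ is nonincreasing and $\sum_kJ_k\le R^2$.

*Part 1.* Put $\Phi_0=R^2$, and for $k\ge1$ put

$$\Phi_k=\|x_k\|^2+2kG_k+k^2\nu'_{k-1}.$$

The right-hand side of (C.2) equals

$$2G_{k+1}+\|a_k\|^2+\|\delta_k\|^2-\|\tau_k\|^2+2(k+1)\sigma_k.$$

For $k\ge1$, add $2k$ times (A.6) and use $\nu'_{k-1}\ge\nu_k$. The terms in $\delta_k$ and $\sigma_k$ add up to $(2k+1)\nu_k$. Hence, for all $k\ge0$,

$$\begin{aligned}
\Phi_k-\Phi_{k+1}&\ge\|a_k\|^2+(k+1)^2(\nu_k-\nu_k')-(k+1)\|\tau_k\|^2\\
&\ge\|a_k\|^2+(k+1)\big[(k+1)(2-\gamma)-1\big]\|\tau_k\|^2.
\end{aligned} \tag{C.3}$$

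We next bound $\Phi_n$ from below. By (A.4), $-M\delta_{n-1}=s_n+\Lambda a_n$. So (C.1) gives $-\langle M\delta_{n-1},x_n\rangle\ge\|a_n\|^2$. Moreover, $2G_n\ge\|a_n\|^2$ and $\Lambda^*(x_n+nM\delta_{n-1})=\bar u-w^n$. Completing the square, we obtain

$$\Phi_n\ge\|x_n+nM\delta_{n-1}\|^2+3n\|a_n\|^2\ge\frac1\gamma\|\bar u-w^n\|^2+3n\|a_n\|^2.$$

For $\gamma\le3/2$, the bracket in (C.3) is nonnegative when $k\ge1$ and at least $-1/2$ when $k=0$. Summation gives

$$R^2+\tfrac12\|u^1-u^0\|^2\ge\sum_{k=0}^{n-1}\|\bar u-u^k\|^2+3n\|\bar u-u^n\|^2+\frac1\gamma\|\bar u-w^n\|^2. \tag{C.4}$$

The point $\tilde u^n$ is the barycenter for the weights on the right. So the right-hand side equals $(4n+1/\gamma)\|\bar u-\tilde u^n\|^2$ plus the same weighted sum with $\bar u$ replaced by $\tilde u^n$. Both $u^0$ and $u^1$ carry weight at least one, so this last sum is at least $\frac12\|u^1-u^0\|^2$. This proves the first bound.

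For $n\ge2$, the second bound follows from (C.4) and $\|a_0\|^2+\|a_1\|^2\ge\frac12\|u^1-u^0\|^2$.

*Part 2.* For $k\ge1$ put

$$\Psi_k=\|x_k\|^2+g_k+(k-1)H_k+k(k-1)\rho_{k-1}.$$

By (C.2) and (A.5), $\Psi_1\le R^2-2\|b_0\|^2$. By (C.2),

$$\Psi_k-\Psi_{k+1}\ge\tfrac12J_k+2(k+1)\sigma_k+k(H_k-H_{k+1})+k(k-1)\rho_{k-1}-k(k+1)\rho_k.$$

By (A.7), the second and third terms add up to at least $2k\rho_k$. With (A.2) and (A.5), this gives

$$\Psi_k-\Psi_{k+1}\ge\|b_k\|^2+\tfrac12k(k-1)\|b_{k+1}-b_{k-1}\|^2. \tag{C.5}$$

To bound $\Psi_n$ from below, note that $J_n=\|x_n\|^2+\|x_{n+1}\|^2-2\langle Mx_n,x_{n+1}\rangle$. Two consecutive instances of (C.1) give

$$0\le\langle s_n,x_n\rangle+\langle s_{n+1},x_{n+1}\rangle=-2\langle M\eta_{n-1},x_n\rangle-J_n.$$

Since $\|M\|\le1$, we get $\|\eta_{n-1}\|\,\|x_n\|\ge J_n/2\ge\|b_n\|^2$. Therefore

$$\|x_n\|^2+n(n-1)\rho_{n-1}\ge2(n-1)\|b_n\|^2.$$

As $H_n\ge\|b_n\|^2$, it follows that $\Psi_n\ge3(n-1)\|b_n\|^2$. Summing (C.5), we obtain for $n\ge1$

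$$R^2\ge2\|b_0\|^2+\sum_{k=1}^{n-1}\|b_k\|^2+3(n-1)\|b_n\|^2+\sum_{j=1}^{n-2}\frac{j(j+1)}2\|b_{j+2}-b_j\|^2. \tag{C.6}$$

Replace $n$ by $n-1$ and drop the last sum. The remaining weights are those of (3.3), and convexity of $\|\cdot\|^2$ proves part 2.

*Part 3.* Let $\varepsilon=2-\gamma>0$. By (A.5), $J_k\ge\varepsilon\|\tau_k\|^2/4$, so $\sum_k\|\tau_k\|^2\le4R^2/\varepsilon$. Sum (C.3), using $\Phi_n\ge0$ and $j(\varepsilon j-1)\ge\varepsilon j^2/2-1/(2\varepsilon)$. This gives

$$\sum_{k\ge0}(k+1)^2\|\tau_k\|^2\le\frac2\varepsilon\Big(1+\frac2{\varepsilon^2}\Big)R^2\le\frac{12R^2}{\varepsilon^3}. \tag{C.7}$$

By the Cauchy–Schwarz inequality, $\sum_k\|\tau_k\|\le\pi\sqrt2\,R\varepsilon^{-3/2}$, which proves the length bound.

Now let $\beta=\sqrt3-1$, so that $\beta^2=2-2\beta$, and set $c_j=\beta(j-2)/2$. For $j\ge1$ we have $1+c_j=\beta(j+\beta)/2$ and

$$\frac1{1+c_j}+\frac2{j(j+1)}\le\frac2{\beta(j+\beta)}+\frac2{j(j+\beta)}=\frac1{c_{j+2}}.$$

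The weighted Cauchy–Schwarz inequality therefore gives

$$\|b_j\|^2+\frac{j(j+1)}2\|b_{j+2}-b_j\|^2\ge c_{j+2}\|b_{j+2}\|^2-c_j\|b_j\|^2.$$

Sum this over $1\le j\le n-2$, note that $c_1<0=c_2$, and insert the result in (C.6). For $n\ge2$ we find

$$R^2\ge(1+c_{n-1})\|b_{n-1}\|^2+(c_n+3n-3)\|b_n\|^2.$$

Both coefficients are positive, and their sum is $(3+\beta)n-2-5\beta/2\ge(2+\sqrt3)n-4$. Hence

$$\min\{\|b_{n-1}\|,\|b_n\|\}\le\frac R{\sqrt{(2+\sqrt3)n-4}}.$$

Finally, $a_n=b_{n-1}+\tau_{n-1}/2=b_n-\tau_n/2$. By (C.7), both $\|\tau_{n-1}\|/2$ and $\|\tau_n\|/2$ are at most $\sqrt3R/(\varepsilon^{3/2}n)$. This proves part 3. $\square$

## D. Proof of Proposition 3.5

Take $m=1$, $\theta=\mu_1=1$, $f=0$, $d^0=0$, and $\Lambda u=(\sqrt\gamma\,u,0)$. (For $m=2$, one may add the term $h_2=0$ with $\Lambda_2=0$.) Put

$$v^\circ=(0,n^{-1/2}),\qquad \bar d_\pm=(\mp\gamma^{-1/2},-2\sqrt n),\qquad T_\pm=\operatorname{conv}\{0,\ (0,-\sqrt n),\ \bar d_\pm\},$$

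and define

$$h_\pm(v)=\max_{d\in T_\pm}\langle d,v-v^\circ\rangle.$$

These functions are finite, so $e=0$. The set $\partial h_\pm(v^\circ)=T_\pm$ contains $(0,-k/\sqrt n)$ for $0\le k\le n$. By induction, both problems generate

$$v^k=v^\circ,\qquad d^k=(0,-k/\sqrt n),\qquad u^k=0\qquad(1\le k\le n).$$

At $\bar v_\pm=\Lambda(\pm1)$, the linear form $\langle\cdot,\bar v_\pm-v^\circ\rangle$ takes the values $0,1,1$ at the three vertices of $T_\pm$. So $\partial h_\pm(\bar v_\pm)$ is the segment from $(0,-\sqrt n)$ to $\bar d_\pm$. The only point $d$ of this segment with $-\Lambda^*d=\pm1$ is $\bar d_\pm$.

Hence the solution is $\bar u=\pm1$, its unique multiplier is $\bar d_\pm$, and $R^2=4n+1/\gamma$. Any output common to both problems is at distance at least $1$ from one of the two solutions. $\square$
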